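# The Price of Optimism in Learning to Control Time-Varying Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well optimism in the face of uncertainty (OFU) over least-squares ellipsoids can control an unknown linear time-varying (LTV) system. For $T$ rounds and variation budget $\mathcal B$, Han et al. (2022) state dynamic regret $\widetilde O(T^{2/3}\mathcal B^{1/3})$ for a restarted OFU algorithm, and suggest that change detection may improve it. We prove that no detector improves this rate. If an agent acts optimistically on a correct, non-vacuous ellipsoid in any fixed fraction of the rounds, its regret is $\Omega(T^{2/3}\mathcal B^{1/3})$. The estimator, windows, radii, exploration noise and behavior in the other rounds can all be chosen adaptively. If the agent does so in all but $M$ rounds, the best attainable regret is $T(\mathcal B/M)^{1/3}$, up to a factor $(\log T)^{1/3}$. The obstruction is the shape of the confidence set. Under uniform drift, where the first lower bound already holds, optimism over a ball attains $\widetilde O(T^{3/5}\mathcal B^{2/5})$.

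## 1 Introduction

For an unknown time-invariant linear quadratic regulator (LQR), OFU over a least-squares ellipsoid has regret $\widetilde O(\sqrt T)$ [3, 4], which is optimal in $T$ [5]. Han et al. [1] carry this design to episodic LTV systems, using restarts (R-OFU) or a sliding window (SW-OFU). They describe the rate $T^{2/3}\mathcal B^{1/3}$ as nearly minimax but give no lower bound, and they propose detection mechanisms as a route to better rates. Iten et al. [6] apply the same two forgetting rules to nonlinear systems.

Better rates are known without optimism. For a single trajectory with Gaussian noise, Luo, Gupta and Kolar [2] attain $\widetilde O(T^{3/5}\mathcal B^{2/5})$ by certainty equivalence with adaptive restarts, and prove a matching lower bound. They also show that a class of fixed-window algorithms misses this rate. This is the closest earlier result, and it suggests that the fixed window is what limits [1]. We therefore ask:

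*Can a better forgetting rule, estimator or radius take ellipsoidal optimism below $T^{2/3}\mathcal B^{1/3}$?*

The answer is no, as long as the ellipsoids are correct and non-vacuous in a fixed fraction of the rounds. The lower bound holds even under uniform drift, where a fixed window suffices for the exponent $3/5$. Table 1 summarizes the results.

| Ref. | Agents | Forgetting | Regret |
|---|---|---|---|
| [1] | R-OFU | fixed length | $\widetilde O(T^{2/3}\mathcal B^{1/3})$, as stated |
| [2] | all | adaptive | $\widetilde\Theta(T^{3/5}\mathcal B^{2/5})$ |
| Theorems 4.1, 4.3 | ellipsoidal OFU in a fixed fraction of rounds | adaptive | $\widetilde\Theta(T^{2/3}\mathcal B^{1/3})$ |
| Theorems 4.2, 4.3 | ellipsoidal OFU in all but $M$ rounds | adaptive | $\widetilde\Theta(T(\mathcal B/M)^{1/3})$ |
| Theorem 4.4 | OFU over a ball, uniform drift | fixed length | $\widetilde O(T^{3/5}\mathcal B^{2/5})$ |

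*Table 1: Dynamic regret for unknown LTV systems.*

The main tool is a converse to the usual analysis of optimism. That analysis bounds regret from above by confidence widths, and we bound it by widths from below. Moving a model by $\beta$ in a direction that preserves its closed loop lowers its optimal cost by order $\beta^2$. We deduce that an optimistic agent with width $r$ must vary its gains by order $\sqrt r$, which costs order $r$ per round. Under drift, a correct set needs $r\gtrsim(\mathcal B/T)^{1/3}$.

Perturbations that preserve the closed loop also underlie the lower bound of [5]. Our bounds on the width combine the block construction of [11] with the testing argument for confidence intervals of [12]. In stationary linear bandits, optimism can be asymptotically suboptimal [7], and curvature of the action set forces the design matrix to grow [8]. Ben Yahmed et al. [9] study whether LinUCB needs valid sets on curved action sets. Sahu and Wells [10] relate regret to the precision of inference in drifting multi-armed bandits. We know of no earlier separation in the regret exponent for LQR that allows adaptive forgetting.

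**Paper Structure.** Section 2 gives the model. Section 3 defines the class of agents and two algorithms. Section 4 states the results, and Section 5 derives the lower bounds from intermediate statements. All remaining proofs are in the Appendix. We use no result of [1].

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\Delta\|_V^2=\operatorname{tr}(\Delta V\Delta^\top)$. Let $\iota=\log(2T)$ and $\gamma=4/5$. Positive constants $c,C$ may change between occurrences. They depend only on the dimensions $n,m$ and on the number $\underline a$ fixed below. A subscript $\alpha$ or $\epsilon$ indicates further dependence.

### 2.1 Problem Formulation

There are $K$ episodes with $H\ge3$ states each, and hence $T=K(H-1)$ control rounds. Round $t$ occurs at step $h=h(t)\in\{1,\dots,H-1\}$ of its episode. The agent sees $x_t\in\mathbb R^n$, chooses $u_t\in\mathbb R^m$ with $\|u_t\|\le1$, pays $\|x_t\|^2+\|u_t\|^2$, and observes
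$$y_t=\Theta_tz_t+w_t,\qquad \Theta_t=[A_t,B_t],\qquad z_t=(x_t,u_t).$$
Within an episode $x_{t+1}=y_t$. After its last round, the agent pays $\|y_t\|^2$ and a new initial state is drawn.

**Assumption 2.1.** The sequence $(\Theta_t)$ is fixed in advance and lies in $\mathcal S=\{\|A\|\le1/2,\ \|B\|\le1/4\}$. All coordinates of the disturbances and initial states are independent, with density $\upsilon^{-1}\cos^2(\pi w/(2\upsilon))$ on $[-\upsilon,\upsilon]$, where $\upsilon=1/(4\sqrt n)$.

Thus $\|w_t\|\le1/4$ and $\|x_t\|\le1$. The noise has covariance $\sigma^2I$ with $\sigma>0$. Its projections on unit vectors have density at most $C$, and the square root of its density is Lipschitz.

**Definition 2.2 (Dynamic regret).** The regret $\mathcal R$ is the agent's expected total cost minus the least expected cost attainable when $(\Theta_t)$ is known.

**Definition 2.3 (Drift).** The class $\mathcal V(\mathcal B)$ consists of the systems with $\sum_t\|\Theta_{t+1}-\Theta_t\|_F\le\mathcal B$. Its subclass $\mathcal U(\mathcal B)$, of *uniform drift*, requires $\|\Theta_{t+1}-\Theta_t\|_F\le\mathcal B/T$ for every $t$.

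For a model $\Theta=[A,B]$ and $P\succeq I$, define the gain, closed loop and Riccati map
$$G(\Theta,P)=-(I+B^\top PB)^{-1}B^\top PA,\qquad \Phi=A+BG,\qquad F=I+G^\top G+\Phi^\top P\Phi .$$
Set $P_H(\Theta)=I$, $P_h(\Theta)=F(\Theta,P_{h+1}(\Theta))$ and $G_h(\Theta)=G(\Theta,P_{h+1}(\Theta))$. The optimal cost of an episode of this model from state $x$ is
$$J(\Theta,x)=x^\top P_1(\Theta)x+\sigma^2\sum_{h=2}^H\operatorname{tr}P_h(\Theta).$$

Our lower bounds are local. Fix $0<\underline a\le1/(5\sqrt n)$. A *nominal system* is any $\Theta^\circ=[A^\circ,B^\circ]\in\mathcal S$ such that the singular values of $A^\circ$ lie in $[\underline a,2/5]$. For $\rho\le1/10$, a *$\rho$-perturbation* of it is a system
$$A_t=A^\circ+s_tI/\sqrt n,\qquad B_t=B^\circ,\qquad 0\le s_t\le\rho .$$

## 3 Algorithms

### 3.1 Online Planning

In round $t$, an *ellipsoidal agent* chooses weights $0\le\omega_1\le\dots\le\omega_{t-1}\le1$, a regularizer $\lambda>0$, a radius $\zeta_t\ge\max\{1,\sqrt\lambda\}$, a center $\widehat\Theta_t$, and a matrix $V_t$ satisfying
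$$\tfrac12\Lambda_t\preceq V_t\preceq\Lambda_t,\qquad \Lambda_t=\lambda I+\sum_{s<t}\omega_sz_sz_s^\top. \tag{1}$$
Its confidence set is $\mathcal C_t=\{\Theta:\|\Theta-\widehat\Theta_t\|_{V_t}\le\zeta_t\}$.

All these choices, including the weights and $\lambda$, are made afresh in each round and may depend on the data and on random bits. The weights therefore cover restarts, sliding windows and discounting, driven by any detector. The center need not be a least-squares estimate. The factor $1/2$ permits updating $V_t$ only when a determinant doubles, as in [3].

### 3.2 Policy Execution

The agent picks any $x$ with $\|x\|\le1$ (in [1], the initial state of the episode) and computes
$$\widetilde\Theta_t\in\arg\min_{\Theta\in\mathcal C_t}J(\Theta,x),\qquad G_t=G_{h(t)}(\widetilde\Theta_t). \tag{2}$$
For $n=1$ these choices may use all observations so far. For $n\ge2$ we require them to use only the data up to and including $u_{t-1}$, so that the gain is fixed before the state it multiplies is seen.

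Let $\mathcal F_t$ contain the history, these choices and $x_t$. The agent then draws any input in the unit ball. Let $c_0\le1/10$ be the small constant fixed in Appendix B.

**Definition 3.1.** Round $t$ is *optimistic* if the following three conditions hold.

- **(O1)** The agent follows its gain up to centered noise: $\mathbb E[u_t\mid\mathcal F_t]=G_tx_t$.
- **(O2)** The set is correct: $\Theta_t\in\mathcal C_t$.
- **(O3)** The set is non-vacuous: $\|(A+BG_t)-(A_t+B_tG_t)\|_F\le c_0$ for all $[A,B]\in\mathcal C_t$.

Condition (O3) asks only for constant accuracy on the closed loop being played. Nothing is required of the inputs in the other rounds.

### 3.3 Two Algorithms with Exploration Noise

Both algorithms have a parameter $\nu\in(0,c]$ and window length $L=\lceil\iota/\nu^2\rceil$. They choose a model $\overline\Theta_t$ and play
$$u_t=G_{h(t)}(\overline\Theta_t)x_t+\xi_t,$$
where the $\xi_t$ are independent and uniform on $\{\pm\sqrt\nu\}^m$.

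Let $I_t=\{s\ge1:t-L-1\le s\le t-2\}$, $L_t=|I_t|$ and $\varepsilon_t=\sqrt{\iota/(L_t\nu)}$. With sums over $I_t$, form the instrumental-variable estimates
$$\check B=\frac1{L_t\nu}\sum y_s\xi_s^\top,\qquad \check A=\Big(\sum(y_s-\check Bu_s)x_s^\top\Big)\Big(\sum x_sx_s^\top\Big)^\dagger .$$
Let $\check\Theta_t$ be the Frobenius projection of $[\check A,\check B]$ on $\mathcal S$. If $I_t$ is empty, set $\check\Theta_t=0$ and $\varepsilon_t=\infty$. The constants $C_1,C_2$ below are fixed in Appendix E.

**Algorithm 1 (Ellipsoid).**

1. Set $V_t=2I+\sum z_sz_s^\top$, $\widehat\Theta_t=(\sum y_sz_s^\top)V_t^{-1}$ and $\zeta_t=3C_1\sqrt\iota$.
2. Compute $\widetilde\Theta_t$ by (2) with $x=0$.
3. Take $\overline\Theta_t=\widetilde\Theta_t$ if $\|\widetilde\Theta_t-\check\Theta_t\|_F\le C_2\sqrt\nu$, and $\overline\Theta_t=\check\Theta_t$ otherwise.

This is an ellipsoidal agent. Indeed, (1) holds with unit weights on $I_t\cup\{t-1\}$ because $\|z_{t-1}\|^2\le2$.

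**Algorithm 2 (Ball).** Let $\overline\Theta_t$ minimize $J(\cdot,0)$ over
$$\mathcal D_t=\big\{\Theta\in\mathcal S:\|\Theta-\check\Theta_t\|_F\le C_1\big(\varepsilon_t+(L+1)\mathcal B/T\big)\big\}.$$

## 4 Main Results

**Theorem 4.1 (Lower bound under uniform drift).** Let $\alpha\in(0,1]$ and $1\le\mathcal B\le c_\alpha T$. Suppose an ellipsoidal agent has at least $\alpha T$ optimistic rounds in expectation on every system in $\mathcal U(\mathcal B)$. Then every nominal system has a perturbation in $\mathcal U(\mathcal B)$ on which
$$\mathcal R\ge c_\alpha T^{2/3}\mathcal B^{1/3}-K\|B^\circ\|^2 .$$

**Theorem 4.2 (Coverage against regret).** Let $M\le T/2$ and $1\le\mathcal B\le cM$. Suppose an ellipsoidal agent has at most $M$ non-optimistic rounds in expectation on every system in $\mathcal V(\mathcal B)$. Then every nominal system has a perturbation in $\mathcal V(\mathcal B)$ on which
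$$\mathcal R\ge c\,T(\mathcal B/M)^{1/3}-K\|B^\circ\|^2 .$$

**Theorem 4.3 (Matching upper bound).** Let $\mathcal B\ge1$ and $C\mathcal B\iota\le M\le T$. For a suitable $\nu$ and every system in $\mathcal V(\mathcal B)$, Algorithm 1 has at most $M$ non-optimistic rounds in expectation, and
$$\mathcal R\le C\,T(\mathcal B\iota/M)^{1/3}.$$

**Theorem 4.4 (Optimism over a ball).** Let $1\le\mathcal B\le cT/\iota$ and $\nu=(\mathcal B\iota/T)^{2/5}$. On every system in $\mathcal U(\mathcal B)$, Algorithm 2 has $\Theta_t\in\mathcal D_t$ for all $t$ with probability at least $1-1/T$, and
$$\mathcal R\le C\,T^{3/5}(\mathcal B\iota)^{2/5}.$$

**Corollary 4.5 (R-OFU and SW-OFU).** Let $n=1$ and $1\le\mathcal B\le cT$. Run R-OFU or SW-OFU across episodes, with any epoch or window length $L\le T$, any $\lambda\ge1$, and inputs clipped to the unit ball. Suppose that $\sqrt\lambda\le\zeta_t\le c\sqrt{L/\iota}$, and that $\mathbb P(\Theta_t\in\mathcal C_t)\ge7/8$ for every $t$ and every system in $\mathcal U(\mathcal B)$. Then $\sup_{\mathcal U(\mathcal B)}\mathcal R\ge cT^{2/3}\mathcal B^{1/3}$.

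For larger radii, the usual upper bound of order $\zeta T\sqrt{\iota/L}$ is already linear in $T$.

**Remark 4.6.** The term $K\|B^\circ\|^2$ does not affect the worst case, for any $H\ge3$. The constants are uniform in $B^\circ$, so we may take a controllable nominal system with $\|\Theta^\circ\|_F\le1/2$ and $B^\circ$ arbitrarily small. Adding a multiple of $I$ to $A^\circ$ preserves controllability, so the hard systems are controllable and bounded as in [1]. For a fixed $B^\circ$, the term is negligible once $H\ge C_\alpha(T/\mathcal B)^{1/3}$. With long episodes, the barrier is thus present at every nominal system.

**Remark 4.7.** In its stated range, Theorem 4.2 says that the worst-case regret satisfies $\mathcal R^3M\ge cT^3\mathcal B$. Regret $O(T^{2/3}\mathcal B^{1/3})$ on $\mathcal V(\mathcal B)$ therefore requires a constant fraction of non-optimistic rounds on some system. An analysis that charges a constant for each such round cannot prove a bound of smaller order than $T^{3/4}\mathcal B^{1/4}$.

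## 5 Analysis

Fix a nominal system, and let $G^\circ=G_1(\Theta^\circ)$. Let $X_t$ be the upper left $n\times n$ block of $V_t$, and define
$$r_t=\frac{\zeta_t}{\sqrt{\lambda_{\min}(X_t)}},\qquad d_s=\|u_s-G^\circ x_s\|^2,\qquad \tau_h=\frac1H+\gamma^{H-h}.$$
The *width* $r_t$ is half the length of the longest chord of $\mathcal C_t$ on which $B$ is constant. Applying (O3) to the ends of that chord shows that $r_t\le c_0$ in optimistic rounds. Let $N(r)$ be the number of optimistic rounds with $r_t\ge r$.

### 5.1 Analysis of the Confidence Set

The first lemma is deterministic. It says that the past inputs and the present optimistic gain cannot all agree closely with $G^\circ$. Its left side is quadratic in these deviations, while its right side is linear in the width.

**Lemma 5.1.** On a $\rho$-perturbation with $\rho\le c_0$, every optimistic round satisfies
$$\frac{\sum_{s<t}\omega_sd_s}{\lambda_{\min}(X_t)}+\|G_t-G^\circ\|^2+\|B^\circ\|^2\tau_{h(t)}^2\ \ge\ c_0r_t. \tag{3}$$

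The second lemma says that correct sets must often be wide.

**Lemma 5.2.**

(a) Under the hypotheses of Theorem 4.1, put $\delta=\mathcal B/T$. There is a $\rho$-perturbation in $\mathcal U(\mathcal B)$ with $\rho\le c_0\delta^{1/3}$ on which $\mathbb EN(c_\alpha\delta^{1/3})\ge\alpha T/2$.

(b) Under the hypotheses of Theorem 4.2 with $M\le T/128$, put $\delta=\mathcal B/M$. There is a $\rho$-perturbation in $\mathcal V(\mathcal B)$ with $\rho\le c_0\delta^{1/3}$ on which $\mathbb EN(c\delta^{1/3})\ge T/2$.

The proofs are in Appendices B and C.

### 5.2 Analysis of Dynamic Regret

An adaptive agent could try to satisfy (3) cheaply by reusing a few large deviations in many windows. A maximal inequality rules this out, as shown in Appendix D.

**Proposition 5.3 (Widths are paid for in regret).** Let $\epsilon\in(0,1)$ and $r>0$. On every $\rho$-perturbation with $\rho\le c_0$, every ellipsoidal agent satisfies
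$$\mathcal R+T\rho^2+K\|B^\circ\|^2\ \ge\ c_\epsilon\,r\,\big(\mathbb EN(r)-\epsilon T\big).$$

*Proof of Theorems 4.1 and 4.2.* Apply Proposition 5.3 with $\epsilon=\alpha/4$ to the system in Lemma 5.2(a). This gives
$$\mathcal R+K\|B^\circ\|^2\ge c_\alpha T\delta^{1/3}-T\delta^{2/3}.$$
The last term is at most half of the preceding one when $\delta=\mathcal B/T$ is small enough. This proves Theorem 4.1.

If $M\le T/128$, the same argument with Lemma 5.2(b) and $\epsilon=1/4$ proves Theorem 4.2. If $T/128<M\le T/2$, apply Theorem 4.1 with $\alpha=1/2$. ∎

Theorems 4.3 and 4.4 are proved in Appendix E, and Corollary 4.5 in Appendix F.

## 6 Conclusion and Future Work

The exponent $2/3$ stated in [1] is exact for optimism over correct, non-vacuous least-squares ellipsoids. Change detection cannot lower it, whereas a confidence set of a different shape can.

Three questions remain. The first is whether the factor $(\log T)^{1/3}$ in Theorem 4.3 is necessary. The second is what can be gained for $n\ge2$ by choosing the gain after seeing the current state. The third concerns ellipsoids that are deliberately so small that they almost always miss the system, which our theorems do not cover.

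## References

[1] Y. Han, R. Solozabal, J. Dong, X. Zhou, M. Takáč and B. Gu. Learning to control under time-varying environment. arXiv:2206.02507, 2022.

[2] Y. Luo, V. Gupta and M. Kolar. Dynamic regret minimization for control of non-stationary linear dynamical systems. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022. arXiv:2111.03772.

[3] Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

[4] M. Abeille and A. Lazaric. Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation. *ICML*, 2020.

[5] M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

[6] K. Iten, B. Lee, C. Li, L. Treven, A. Krause and B. Sukhija. Model-based reinforcement learning for control under time-varying dynamics. arXiv:2604.02260, 2026.

[7] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

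[8] D. Banerjee, A. Ghosh, S. R. Chowdhury and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. arXiv:2207.11597, 2022.

[9] A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

[10] S. Sahu and M. T. Wells. The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982, 2026.

[11] O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.

[12] M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 1997.

[13] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

## A Auxiliary Facts on the Riccati Map

Completing the square gives, for every model, every $P\succeq I$ and every gain $G'$,
$$I+G'^\top G'+(A+BG')^\top P(A+BG')=F(\Theta,P)+E^\top(I+B^\top PB)^{-1}E, \tag{4}$$
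where
$$E=G'+B^\top P(A+BG')=(I+B^\top PB)\big(G'-G(\Theta,P)\big).$$
Since $E=0$ at $G'=G(\Theta,P)$, we have
$$G=-B^\top P\Phi,\qquad A=(I+BB^\top P)\Phi. \tag{5}$$
Use (4) and the formula for $E$ at $P'$, with $G'=G(\Theta,P)$. Writing $\Phi=\Phi(\Theta,P)$, we get
$$\begin{aligned}F(\Theta,P')-F(\Theta,P)&\preceq\Phi^\top(P'-P)\Phi,\\ \|G(\Theta,P')-G(\Theta,P)\|&\le\|B\|\,\|P'-P\|\,\|\Phi\|.\end{aligned} \tag{6}$$
Taking $G'=0$ in (4) gives $I+\Phi^\top P\Phi\preceq F\preceq I+A^\top PA$. For systems in $\mathcal S$, whether constant or time-varying, all Riccati matrices are therefore at most $\frac43I$ and all optimal gains have norm at most $1/6$.

Let $\mathcal S^+=\{\|A\|\le2/3,\ \|B\|\le1/2\}$ and $\mathcal P=\{I\preceq P\preceq\frac95I\}$. On $\mathcal S^+\times\mathcal P$ we likewise have
$$F\in\mathcal P,\qquad\|\Phi\|^2\le\gamma,\qquad\|G\|\le3/5 .$$
By (6), used in both directions, $F(\Theta,\cdot)$ is a $\gamma$-contraction of $\mathcal P$. Hence $\|P_{j+1}(\Theta)-P_2(\Theta)\|\le\gamma^{H-j}$, and
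$$\|G_j(\Theta)-G_1(\Theta)\|\le\|B\|\gamma^{H-j}\qquad(\Theta\in\mathcal S^+). \tag{7}$$

Let $G_t^*$ be the optimal gain for the true time-varying system. The maps $F$ and $G$ are smooth on the compact convex set $\mathcal S^+\times\mathcal P$, so they are Lipschitz there. Unrolling the contraction gives
$$\|G_t^*-G_{h(t)}(\Theta)\|\le C\sum_{j=0}^{H-1-h(t)}\gamma^j\|\Theta_{t+j}-\Theta\|_F\qquad(\Theta\in\mathcal S^+). \tag{8}$$

Finally, telescoping the optimal value function expresses $\mathcal R$ as the expected sum of quadratic forms in $u_t-G_t^*x_t$. Their matrices are $I+B_t^\top PB_t$, where $P$ is the next true Riccati matrix. Thus
$$\mathbb E\sum_t\|u_t-G_t^*x_t\|^2\le\mathcal R\le2\,\mathbb E\sum_t\|u_t-G_t^*x_t\|^2. \tag{9}$$

## B Proof of Lemma 5.1 in Section 5.1

In this proof, $c$ and $C$ do not depend on $c_0$. We choose $c_0$ small enough for each step below, and so that $c_0^{-2}\ge2n+1$.

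Write $r=r_t\le c_0$ and $h=h(t)$. Let $\widetilde P_j,\widetilde G_j,\widetilde\Phi_j$ be the Riccati matrices, gains and closed loops of $\widetilde\Theta=\widetilde\Theta_t$, so that $\widetilde G_h=G_t$. Suppose that (3) fails. We construct a model in $\mathcal C_t$ with smaller cost than $\widetilde\Theta$.

**Step 1: locating the optimistic model.** We have $\|G_t-G^\circ\|\le\sqrt{c_0r}\le c_0$. By (O3) and $\rho\le c_0$, the matrix $\widetilde\Phi_h$ is within $Cc_0$ of $\Phi^\circ=A^\circ+B^\circ G^\circ$. By (5), $\sigma_{\min}(\Phi^\circ)\ge\frac{12}{13}\underline a$, so $\sigma_{\min}(\widetilde\Phi_h)\ge c$.

Again by (5), $\widetilde B^\top\widetilde P_{h+1}=-G_t\widetilde\Phi_h^{-1}$. This matrix is within $Cc_0$ of $-G^\circ(\Phi^\circ)^{-1}=B^{\circ\top}P_2(\Theta^\circ)$, whose norm is at most $1/3$. Since $\widetilde P_{h+1}\succeq I$ and $\|G^\circ\|\le\|B^\circ\|$,
$$\|\widetilde B\|\le0.35,\qquad \|\widetilde B\|\le C\|G_t\|\le C\big(\|B^\circ\|+\|G_t-G^\circ\|\big).$$
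It follows that
$$\|\widetilde A\|\le\|\widetilde\Phi_h\|+\|\widetilde B\|\|G_t\|\le\tfrac12+\tfrac1{24}+\tfrac{0.35}6+Cc_0\le0.61 .$$
Every model within $1/20$ of $\widetilde\Theta$ therefore lies in $\mathcal S^+$.

In particular, $\|\widetilde B\widetilde B^\top\widetilde P_j\|\le1/4$ for all $j$. The second identity in (5) then gives $\sigma_{\min}(\widetilde\Phi_j)\ge\frac35\sigma_{\min}(\widetilde\Phi_h)\ge c$ for all $j$. By (7) and the failure of (3),
$$\frac1H\sum_{j=1}^{H-1}\|\widetilde G_j-G^\circ\|\le\|G_t-G^\circ\|+C\|\widetilde B\|\tau_h\le C\sqrt{c_0r}. \tag{10}$$

**Step 2: a segment in the ellipsoid.** Write
$$V_t=\begin{pmatrix}X&Y\\Y^\top&U\end{pmatrix},\qquad \bar G=Y^\top X^{-1},\qquad D=U-\bar GX\bar G^\top\succ0 .$$
For any $\Delta=[\Delta_A,\Delta_B]$ with $n+m$ columns,
$$\|\Delta\|_{V_t}^2=\|(\Delta_A+\Delta_B\bar G)X^{1/2}\|_F^2+\|\Delta_BD^{1/2}\|_F^2. \tag{11}$$
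Let $\eta^2=\|[-G^\circ,I_m]\|_{V_t}^2/\lambda_{\min}(X)$. By (1), $\lambda\le\zeta_t^2$ and the failure of (3),
$$\eta^2\le\frac{\sum_s\omega_sd_s+C\lambda}{\lambda_{\min}(X)}\le c_0r+Cr^2\le Cc_0r .$$
By (11), $\|\bar G-G^\circ\|_F\le\eta$ and $\operatorname{tr}D\le\eta^2\lambda_{\min}(X)$.

Take any $S\in\mathbb R^{n\times m}$ with $\|S\|_F=r/\eta$. By (11), both models $\widehat\Theta_t\pm[-S\bar G,S]$ lie in $\mathcal C_t$. One of them has its $B$ component at Frobenius distance at least $r/\eta$ from $\widetilde B$. Its value of $A+B\bar G$ equals that of the center, which by (11) is within $r$ of $\widetilde A+\widetilde B\bar G$.

Consequently, every point $\widetilde\Theta+\Delta$ on the segment to this model satisfies $\|\Delta_A+\Delta_B\bar G\|_F\le\eta\|\Delta_B\|_F$. Since $\sqrt r\le r/\eta$, the segment contains a model $\Theta'=\widetilde\Theta+\Delta\in\mathcal C_t$ with
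$$\|\Delta_B\|_F=\sqrt r,\qquad\|\Delta_A+\Delta_BG^\circ\|_F\le2\eta\sqrt r .$$
By Step 1, $\Theta'\in\mathcal S^+$. Put $\Gamma_j=\Delta_A+\Delta_B\widetilde G_j$. Then (10) gives
$$\sum_{j=1}^{H-1}\|\Gamma_j\|\le CH\sqrt{c_0}\,r. \tag{12}$$

**Step 3: the new model is cheaper.** Apply (4) to $\Theta'=[A',B']$ with $P=\widetilde P_{j+1}$ and $G'=\widetilde G_j$. We have $A'+B'\widetilde G_j=\widetilde\Phi_j+\Gamma_j$, so the left side of (4) is at most $\widetilde P_j+C\|\Gamma_j\|I$. By (5),
$$E=Z_j+B'^\top\widetilde P_{j+1}\Gamma_j,\qquad\text{where } Z_j=\Delta_B^\top\widetilde P_{j+1}\widetilde\Phi_j .$$
Step 1 gives $\|Z_j\|_F^2\ge cr$. As $I+B'^\top\widetilde P_{j+1}B'\preceq2I$,
$$f_j:=F(\Theta',\widetilde P_{j+1})-\widetilde P_j\preceq C\|\Gamma_j\|I-\tfrac12Z_j^\top Z_j. \tag{13}$$

Let $\Pi_j=P_j(\Theta')-\widetilde P_j$ and $W_j=\Phi(\Theta',\widetilde P_{j+1})$. By (6),
$$\Pi_j\preceq W_j^\top\Pi_{j+1}W_j+f_j,\qquad\Pi_H=0 .$$
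Define $\Sigma_1=xx^\top$ and $\Sigma_{j+1}=\sigma^2I+W_j\Sigma_jW_j^\top$. Then $\Sigma_j\preceq CI$ because $\|W_j\|^2\le\gamma$, and $\Sigma_j\succeq\sigma^2I$ for $j\ge2$. Take the trace of the recursion against $\Sigma_j$ and sum over $j$. With (12) and (13), this gives
$$J(\Theta',x)-J(\widetilde\Theta,x)\le\sum_{j=1}^{H-1}\operatorname{tr}(\Sigma_jf_j)\le CH\sqrt{c_0}\,r-c(H-2)r .$$
Since $H-2\ge H/3$, the right side is negative for small $c_0$. This contradicts (2). ∎

## C Proof of Lemma 5.2 in Section 5.1

We use two facts.

(i) If $r_t<r$, then $\mathcal C_t$ cannot contain two models with the same $B$ at Frobenius distance $2r$ or more. This follows from the definition of $r_t$.

(ii) Suppose two $\rho$-perturbations agree before a block of at most $2\ell$ rounds. Then the laws of the interaction up to the end of that block are within total variation $C\rho\sqrt\ell$.

To prove (ii), note that for any given history the two laws of $y_t$ are translates by at most $\rho$. The square root of the noise density is Lipschitz and compactly supported, so their Hellinger affinity is at least $1-C\rho^2$. All other conditional laws agree. Integrating backwards in time, the affinity $a$ of the two full laws is at least $1-2C\ell\rho^2$. Total variation is at most $\sqrt{2(1-a)}$.

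In both parts, let $\ell=\lceil\delta^{-2/3}\rceil\le T$ and $\rho=\kappa\delta^{1/3}$, with $\kappa\le c_0$ to be chosen. Partition the rounds into consecutive blocks with lengths in $[\ell,2\ell)$. The bound in (ii) is then $C\kappa$.

**Part (a).** Let $q=\lceil12/\alpha\rceil$, and choose $\kappa$ so that $C\kappa\le1/q$. Since $\delta$ is small, $\ell\ge q$. For each block $[t_0,t_1]$, draw an independent uniform label $i\in\{1,\dots,q\}$ and set
$$s_t=\rho\,\frac iq\,\varphi_t,\qquad\varphi_t=\frac{\min\{t-t_0,\ t_1-t\}}\ell .$$
Consecutive values differ by at most $\rho/\ell\le\delta$, so every resulting system lies in $\mathcal U(\mathcal B)$.

At most $4T/q$ rounds have $\varphi_t<1/q$. Consider any other round, and condition on the labels of earlier blocks. The $q$ candidates for $\Theta_t$ are at least $\rho/q^2$ apart. Put $r=\rho/(2q^2)$, and let $E_i$ be the event that $r_t<r$ and $\mathcal C_t$ contains candidate $i$. These events are disjoint by (i). Writing $\mathbb P_i$ for the law under label $i$, fact (ii) gives
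$$\mathbb P(r_t<r,\ \Theta_t\in\mathcal C_t)=\frac1q\sum_i\mathbb P_i(E_i)\le\frac1q\sum_i\mathbb P_1(E_i)+\frac1q\le\frac2q .$$
Averaged over the labels, $\mathbb EN(r)\ge\alpha T-6T/q\ge\alpha T/2$. Some choice of labels attains this bound.

**Part (b).** Let $p=16M/T\le1/8$ and $n_0=\lfloor\mathcal B/(2\rho)\rfloor\ge\mathcal B/(4\rho)$. Go through the blocks in order, and call a block *active* if fewer than $n_0$ earlier blocks were raised. Raise each active block with probability $p$, which means setting $s_t=\rho$ on it. Set $s_t=0$ on all other blocks.

The variation is at most $2\rho n_0\le\mathcal B$. The expected number of raised blocks is at most $pT/\ell\le16\kappa\mathcal B/\rho$. By Markov's inequality, a given block is inactive with probability at most $64\kappa$. Choose $\kappa$ so that this number and the bound in (ii) are at most $1/8$.

Let $r=\rho/2$ and $E_t=\{r_t<r,\ \Theta^\circ\in\mathcal C_t\}$. Let $\mathbb P_0$ be the law given the choices for the earlier blocks, when the block of $t$ is not raised. Define
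$$\pi_t=\mathbb E\big[\mathbf 1\{\text{the block of }t\text{ is active}\}\,\mathbb P_0(E_t)\big].$$
If the block is raised and $E_t$ occurs, then (O2) fails by (i). By (ii), round $t$ is therefore non-optimistic with probability at least $p(\pi_t-1/8)$. Summing over $t$ gives
$$\sum_t\pi_t\le M/p+T/8=3T/16 .$$
On the other hand, round $t$ is optimistic with $r_t<r$ only if its block is inactive, or is raised, or is active and not raised with $E_t$ occurring. This has probability at most $1/8+p+\pi_t$. On average over the system,
$$\mathbb EN(r)\ge T-M-T/4-3T/16\ge T/2 .$$
Some system attains this bound. ∎

## D Proof of Proposition 5.3 in Section 5.2

Write $\Xi=\mathcal R+T\rho^2+K\|B^\circ\|^2$. By (7), (8) and (9),
$$\mathbb E\sum_td_t\le2\mathcal R+2\sum_t\|G_t^*-G^\circ\|^2\le C\,\Xi. \tag{14}$$

**Typical rounds.** Call round $t$ *typical* if both of the following hold.

(a) $\|(G_t-G^\circ)x_t\|\ge c_\epsilon\|G_t-G^\circ\|$.

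(b) $\sum_{s=t-j}^{t-1}x_sx_s^\top\succeq c_\epsilon jI$ for every $j$ with $n\le j\le t-1$.

We claim that for small $c_\epsilon$, each round is typical with probability at least $1-\epsilon$. Given the data up to $u_{s-1}$, the state $x_s$ is a fixed vector plus fresh noise. Its conditional second moment is thus at least $\sigma^2I$. Also, $\mathbb P(|v^\top x_s|\le b)\le Cb$ for every unit vector $v$ chosen independently of that noise.

For $n\ge2$, apply the last bound to the top right singular vector of $G_t-G^\circ$. For $n=1$, apply it to $v=1$. In either case (a) fails with probability at most $\epsilon/3$.

By the Azuma–Hoeffding inequality, applied to each entry, the sum in (b) is at least $\sigma^2jI/2$ except with probability $Ce^{-cj}$. For a suitable $j_0=j_0(\epsilon)$, this handles all $j\ge j_0$ outside an event of probability $\epsilon/3$.

Outside an event of probability $Cnb$, each of $x_{t-n},\dots,x_{t-1}$ is at distance at least $b$ from the span of its predecessors in this list. These vectors have norm at most one and determinant at least $b^n$ in absolute value. Their least singular value is therefore at least $b^n/n^{(n-1)/2}$. Taking $Cnb=\epsilon/3$ handles $n\le j<j_0$ and proves the claim.

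**Removing the weights.** Consider a typical optimistic round, and put $\Omega=\sum_s\omega_s$. Since $r_t\le c_0$,
$$\lambda+\Omega\ge\lambda_{\min}(X_t)\ge c_0^{-2}\max\{1,\lambda\},$$
so $\Omega\ge2n$.

By monotonicity, the weights can be written as $\sum_jp_j\mathbf 1_{[t-j,t-1]}$ with $p_j\ge0$, $\sum_jp_j\le1$ and $\sum_jjp_j=\Omega$. Indices $j<n$ contribute less than $n\le\Omega/2$ to the last sum. Hence (b) and (1) give $\lambda_{\min}(X_t)\ge c_\epsilon\Omega/4$. The same decomposition gives
$$\sum_s\omega_sd_s\le\Omega\,d_t^*,\qquad\text{where } d_t^*=\max_{1\le j<t}\frac1j\sum_{s=t-j}^{t-1}d_s .$$
By (a), (O1) and Jensen's inequality, $\|G_t-G^\circ\|^2\le C_\epsilon\mathbb E[d_t\mid\mathcal F_t]$.

Lemma 5.1 now shows that, in a typical optimistic round with $r_t\ge r$, at least one of
$$d_t^*,\qquad\mathbb E[d_t\mid\mathcal F_t],\qquad\|B^\circ\|^2\tau_{h(t)}^2 \tag{15}$$
is at least $y=c_\epsilon r$.

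**Counting.** The one-sided Hardy–Littlewood inequality states that $\#\{t:d_t^*\ge y\}\le\sum_sd_s/y$. To see this, take the last such $t$ and an interval ending at $t-1$ on which the average of $d_s$ is at least $y$. Repeat to the left of that interval. The resulting intervals are disjoint and contain $t-1$ for every such $t$.

For the other two quantities in (15), use Markov's inequality and $\sum_t\tau_{h(t)}^2\le CK$. Together with (14), this gives
$$\mathbb EN(r)\le\epsilon T+C_\epsilon\Xi/r . \qquad\blacksquare$$

## E Proofs of Theorems 4.3 and 4.4 in Section 4

For small $\nu$, both algorithms have $\overline\Theta_t\in\mathcal S^+$, so $\|u_t\|\le3/5+\sqrt{m\nu}\le1$. Define the recent variation
$$v_t=\sum_{s=\max\{1,t-L-1\}}^{t-1}\|\Theta_{s+1}-\Theta_s\|_F .$$
On $\mathcal V(\mathcal B)$ we have $\sum_tv_t\le(L+1)\mathcal B$. For $t\ge L+2$ we have $L_t=L$ and $\varepsilon_t\le\sqrt\nu$.

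**Lemma E.1.** There is $C_1\ge1$ such that, for $\nu\le c$, the following hold together with probability at least $1-1/T$.

(a) For all $t$, $\|\check\Theta_t-\Theta_t\|_F\le C_1(\varepsilon_t+v_t)$.

(b) For $t\ge L+2$, $V_t\succeq cL\nu I$.

(c) For $t\ge L+2$, $\|\widehat\Theta_t-\Theta_t\|_{V_t}\le C_1(\sqrt\iota+\sqrt L\,v_t)$.

*Proof.* Let $\mathbb E_s$ denote expectation given the data up to $u_{s-1}$. Each of
$$x_sx_s^\top-\mathbb E_s[x_sx_s^\top],\qquad w_sx_s^\top,\qquad\frac{x_s\xi_s^\top}{\sqrt\nu},\qquad\frac{u_s\xi_s^\top-\nu I}{\sqrt\nu},\qquad\frac{y_s\xi_s^\top-\nu B_s}{\sqrt\nu}$$
is a martingale difference sequence bounded by $C$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/(2T)$ all their sums over all the $I_t$ have norm at most $C\sqrt{L_t\iota}$. We work on this event.

For (a), we may assume that $\varepsilon_t$ is below a small constant, because $\mathcal S$ is bounded. Then $\sum x_sx_s^\top\succeq\sigma^2L_tI/2$. The fifth sum gives $\|\check B-B_t\|_F\le v_t+C\varepsilon_t$. The identity
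$$(\check A-A_t)\sum x_sx_s^\top=\sum\big((A_s-A_t)x_s+(B_s-\check B)u_s+w_s\big)x_s^\top$$
then gives $\|\check A-A_t\|_F\le C(v_t+\varepsilon_t)$. Projection on the convex set $\mathcal S$ does not increase the error.

For (b), take $p\in\mathbb R^n$ and $q\in\mathbb R^m$. Put $g_s=p^\top x_s+q^\top u_s$, and define $b\ge0$ by $\sum g_s^2=L\nu b^2$. By Cauchy–Schwarz, $\|\sum g_s\xi_s\|\le\sqrt m\,L\nu b$. The third and fourth sums therefore give
$$\|q\|\le\sqrt m\,b+C\varepsilon_t(\|p\|+\|q\|).$$
The triangle inequality gives $\sigma\|p\|/\sqrt2\le\sqrt\nu\,b+\|q\|$. Since $\varepsilon_t\le\sqrt\nu$ is small, these imply $\|p\|+\|q\|\le Cb$, which is (b).

For (c), write
$$(\widehat\Theta_t-\Theta_t)V_t^{1/2}=\Big(-2\Theta_t+\sum w_sz_s^\top+\sum(\Theta_s-\Theta_t)z_sz_s^\top\Big)V_t^{-1/2}.$$
The first term has Frobenius norm at most $C$. Since $\sum z_sz_s^\top\preceq V_t$, the third has Frobenius norm at most $(\sum\|(\Theta_s-\Theta_t)z_s\|^2)^{1/2}\le\sqrt{2L}\,v_t$.

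For the second term we use [13, Theorem 1]. It states that if $z_s$ is predictable, $e_s$ is real and conditionally 1-sub-Gaussian, and $V=\lambda I+\sum z_sz_s^\top$, then with probability at least $1-\beta$,
$$\Big\|V^{-1/2}\sum e_sz_s\Big\|^2\le\log\frac{\det V}{\det(\lambda I)}+2\log\frac1\beta .$$
Apply this to each coordinate of $w_s$ and each window, with $\beta=1/(2nT^2)$. The second term is then at most $C\sqrt\iota$. ∎

Both theorems use the bound
$$\mathcal R\le C\Big(T\nu+\mathcal B+\mathbb E\sum_t\|\overline\Theta_t-\Theta_t\|_F^2\Big). \tag{16}$$
It follows from (8) and (9), because the numbers $\sum_j\gamma^j\|\Theta_{t+j}-\Theta_t\|_F$ are each at most $C$ and sum over $t$ to at most $C\mathcal B$. The failure event of Lemma E.1 contributes at most $C$ to (16).

**Proof of Theorem 4.3.** Work on the event of Lemma E.1, and consider $t\ge L+2$ with $v_t\le\nu$. Then $\sqrt L\,v_t\le\sqrt{2\iota}$, so (c) gives (O2). By (b), $\mathcal C_t$ has diameter at most $C\sqrt{\iota/(L\nu)}\le C\sqrt\nu$.

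Together with (a), this gives $\|\widetilde\Theta_t-\check\Theta_t\|_F\le C_2\sqrt\nu$ for a suitable constant $C_2$. The algorithm therefore uses $\widetilde\Theta_t$, and (O1) holds. The diameter bound and $\|G_t\|\le3/5$ give (O3) for small $\nu$.

The expected number of non-optimistic rounds is thus at most
$$1+(L+1)+(L+1)\mathcal B/\nu\le C_3\mathcal B\iota/\nu^3 .$$
Choose $\nu=(C_3\mathcal B\iota/M)^{1/3}$, so that this equals $M$. The hypothesis $M\ge C\mathcal B\iota$ makes $\nu$ small enough.

In every round, $\overline\Theta_t$ is within $C_2\sqrt\nu$ of $\check\Theta_t$. Hence for $t\ge L+2$,
$$\|\overline\Theta_t-\Theta_t\|_F^2\le C\min\{1,\nu+v_t^2\}\le C(\nu+v_t).$$
Each earlier round contributes at most $C$. By (16), $\mathcal R\le C(T\nu+L\mathcal B)$. Finally, $L\mathcal B\le2\mathcal B\iota/\nu^2\le CM\nu\le CT\nu$. ∎

**Proof of Theorem 4.4.** On $\mathcal U(\mathcal B)$ we have $v_t\le(L+1)\mathcal B/T\le3\sqrt\nu$. On the event of Lemma E.1, part (a) gives $\Theta_t\in\mathcal D_t$ for all $t$, and so
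$$\|\overline\Theta_t-\Theta_t\|_F^2\le C\min\{1,\varepsilon_t^2+\nu\}.$$
Summing a harmonic series gives $\sum_t\min\{1,\varepsilon_t^2\}\le T\nu+C\iota^2/\nu$. Since $\mathcal B\ge1$, we have $T\nu^2\ge T^{1/5}\iota^{4/5}\ge c\iota^2$. Also $\mathcal B\le T\nu$. Hence (16) gives $\mathcal R\le CT\nu$. ∎

## F Proof of Corollary 4.5 in Section 4

Both algorithms are ellipsoidal agents with weights in $\{0,1\}$. If $\mathcal R\ge T/12$ on some system in $\mathcal U(\mathcal B)$, we are done. Otherwise, we bound the expected number of non-optimistic rounds on each such system.

Condition (O2) fails in at most $T/8$ rounds in expectation. Condition (O1) fails only when the input is clipped. In that case $\|u_t-G_t^*x_t\|\ge5/6$, so by (9) this happens in at most $\frac{36}{25}\mathcal R\le T/8$ rounds in expectation. Choose a constant $b\in(0,1)$ such that $\mathbb P(|x_t|<b)\le1/8$ for every $t$.

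In each remaining round, $z_t=x_t(1,G_t)$ with $|x_t|\ge b$. By (O2) and Cauchy–Schwarz, (O3) holds whenever
$$2\zeta_t\|V_t^{-1/2}z_t\|\le c_0b. \tag{17}$$

Split time into blocks of length at most $L$, which for R-OFU are its epochs. For either algorithm, $V_t\succeq V_t'$, where $V_t'$ is $\lambda I$ plus the sum of $z_sz_s^\top$ over the earlier rounds of the block. The elliptical potential lemma [13, Lemma 11] states that, over one block,
$$\sum\min\{1,z_t^\top(V_t')^{-1}z_t\}\le2\log\det\Big(I+\lambda^{-1}\sum z_tz_t^\top\Big).$$
The right side is at most $C\iota$. Hence $\sum_{t\le T}\min\{1,\|V_t^{-1/2}z_t\|^2\}\le CT\iota/L$.

Since $\zeta_t\le c\sqrt{L/\iota}$ with $c$ small, (17) fails in at most $T/8$ rounds. At least $T/2$ rounds are therefore optimistic in expectation. Theorem 4.1, with $\alpha=1/2$ and $B^\circ$ sufficiently small, completes the proof. ∎
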